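\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Real}{\mathbb R}
\newcommand{\calH}{\mathcal H}
\newcommand{\calC}{\mathcal C}
\newcommand{\calO}{\mathcal O}
\newcommand{\calW}{\mathcal W}
\newcommand{\sfR}{\mathsf R}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\bc}{\mathbf c}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\title{Iterative differentiation for bilevel optimization with traffic equilibrium constraints: a tight lower bound on the burn-in}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient methods for toll and network design often differentiate through entropic mirror descent on a routing game. With regularization $\eta$, step size $\alpha$, bounded Hessian and data polynomial in $1/\eta$, the flows converge in $\calO(\ln(1/\eta)/(\alpha\eta))$ steps. We prove that their Jacobian needs $\Theta(\ln(1/\eta)/(\alpha\eta^2))$ steps in the worst case over such games and over admissible warm starts. The lower bound holds for every smooth, nondecreasing, non-affine link cost, including the quartic BPR function, in games with prescribed routes where alternative routes differ in at most three congestible links. Both conditions are sharp: the extra factor $1/\eta$ disappears for affine costs, and when routes differ in at most two congestible links. The proof builds a convex routing game in which mirror descent, at any small step size, iterates a tent map before it converges. Consequently, for a range of inner-loop lengths reaching the order of the threshold, the algorithm of Goyal and Lamperski can need exponentially many upper-level iterations on an almost convex scalar problem, whatever its constant upper-level step size.
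\end{abstract}

\section{Introduction.}\label{sec:intro}
A planner who sets tolls or capacities has to anticipate how travelers will reroute. This leads to bilevel optimization with traffic equilibrium constraints, for which Li et al.\ \cite{li} proposed to differentiate through the dynamics that computes the equilibrium. Goyal and Lamperski \cite{gl} analyze this approach for the regularized problem
\begin{equation}\label{eq:problem}
\min_{y\in\calC}\ F(y)=f(h^*(y),y),\qquad
h^*(y)=\arg\min_{h\in\calH}\ g(h,y)+\eta\sum_{i,j}(h_{ij}\ln h_{ij}-h_{ij}).
\end{equation}
Here $h_{ij}$ is the share of population $i$ on its route $j$, $\calH$ is a product of simplices, and $g$ is the convex potential of the routing game. Their algorithm differentiates through $D$ mirror descent steps of size $\alpha$ before each update of $y$. After $K$ updates it has stationarity error $\calO(1/K)+\calO(\lambda^D)$, with $\lambda<1$, provided that $D$ exceeds a threshold $D^0$.

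The threshold arises because the Jacobian recursion is not a contraction. In the experiments of \cite{gl}, the Jacobian error rises before it falls. The threshold proved there is at least of order $1/(\alpha\eta^2)$, while the flows converge on the time scale $1/(\alpha\eta)$. It is derived from an exponentially small lower bound on the route shares, so one might expect the extra factor $1/\eta$ to be an artifact. We show that this factor is real, and we identify the cost functions and route structures that can cause it.

When the lower-level iteration is a smooth contraction with factor $\rho$, the Jacobian error after $t$ steps is $\calO(t\rho^t)$, so the derivative lags only slightly behind the iterate (Grazzi et al.\ \cite{grazzi}, Ji et al.\ \cite{ji}). Its initial rise was named the curse of unrolling by Scieur et al.\ \cite{scieur}. Mehmood et al.\ \cite{mko} study it for contractions and show that truncation and warm starts reduce it. These analyses do not give global bounds for entropic mirror descent.

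The closest lower bounds are those of Vansover-Hager et al.\ \cite{vssk}, who show that mirror descent can amplify a perturbation of its initial point exponentially. (Attia and Koren \cite{ak} had shown this for accelerated gradient descent.) One example in \cite{vssk} uses a specially designed mirror map. The entropic example perturbs a very small coordinate under a linear objective, where derivatives with respect to costs remain polynomially bounded. That paper also shows that regularization toward a fixed anchor stabilizes the iterates. Problem \eqref{eq:problem} has such an anchor, and our result shows that it does not stabilize the derivatives on the same time scale. Finally, multiplicative weights can be chaotic in congestion games when the step size or the demand is large (Palaiopanos et al.\ \cite{ppp}, Chotibut et al.\ \cite{cfmp}). In our games the step size may be arbitrarily small, and the flows converge linearly.

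\subsection{Our contributions.}
The first two items concern instances with bounded Hessian whose other data are polynomial in $1/\eta$.
\begin{enumerate}
\item The worst-case burn-in of the Jacobian, over the initial points allowed in \cite{gl}, is $\Theta(\ln(1/\eta)/(\alpha\eta^2))$. Its error, averaged over a scalar toll, can be $\exp(\Theta(\eta^{-1}\ln(1/\eta)))$ when the flows are already exponentially accurate.
\item This happens for every smooth, nondecreasing, non-affine link cost, once two routes of a population may differ in three congestible links. For affine costs, or for differences of at most two links, the burn-in is $\calO(\ln(1/\eta)/(\alpha\eta))$.
\item For a range of $D$ extending to a constant fraction of the worst-case burn-in, there are starting points from which the algorithm of \cite{gl} stays far from stationarity for exponentially many iterations, for every constant upper-level step size.
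\end{enumerate}
The lower bounds are asymptotic and have large constants. They use networks that grow with $1/\eta$, prescribed route lists as in \cite{gl}, and a nonuniform initial point, which is an exact equilibrium for other tolls. We make no claim about the uniform initial point. The bound on the mean error also does not say that most tolls are bad.

\subsection{Outline.}
Section \ref{sec:setup} gives the model and Section \ref{sec:results} states the results. Section \ref{sec:apps} applies them to standard traffic models. Section \ref{sec:proofs} proves the theorems, using lemmas whose longer proofs are in the appendices.

\section{Problem setup.}\label{sec:setup}
There are $N$ populations. Population $i$ has $d_i$ routes, and $d=\sum_i d_i$. In a \emph{routing game}, population $i$ has a demand $\xi_i$ and a given list of paths in a network. Let $\Delta$ be the route--link incidence matrix with the rows of population $i$ multiplied by $\xi_i$. The link loads are $\ell=\Delta^\top h$. Link $a$ has a cost $c_a(\ell_a,y)$ that is nondecreasing in $\ell_a$, and
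\[
g(h,y)=\sum_a\int_0^{\ell_a}c_a(x,y)\,dx,\qquad \nabla_h^2g=\Delta\diag(\partial c_a/\partial\ell_a)\Delta^\top .
\]
A link is \emph{congestible} if its cost depends on its load. The \emph{width} of the game is the largest number of congestible links in the symmetric difference of two routes of one population.

\subsection{Assumptions.}
The upper bounds use the lower-level regularity assumed in \cite{gl}, with a wider range of step sizes.
\begin{assumption}\label{as:g}
The function $g$ is twice continuously differentiable and convex in $h$. On $\calH\times\calC$ we have $\|\nabla_hg\|\le\Omega_g$, $\|\nabla_h^2g\|\le L_g$ and $\|\nabla_y\nabla_hg\|\le\Lambda_g$. Both $\nabla_h^2g$ and $\nabla_y\nabla_hg$ are $\Lambda_g$-Lipschitz in $h$. Moreover $0<\eta\le1\le L_g$ and $0<\alpha\le1/(L_g+\eta)$.
\end{assumption}
As in \cite{gl}, the initial point may be any element of
\[
\widetilde\calH=\{h\in\calH:\ h_{ij}\ge\nu\ \text{ for all }i,j\},\qquad \nu=e^{-2\Omega_g/\eta}/\max_i d_i .
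\]
The lower bounds are built from any one cost function of the following kind.
\begin{assumption}\label{as:c}
The function $c:[0,\infty)\to[0,\infty)$ is continuous, nondecreasing, twice continuously differentiable on $(0,\infty)$, and not affine.
\end{assumption}

\subsection{Notation.}
The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\one_a$ is a coordinate vector. We put $\sigma(z)=1/(1+e^{-z})$ and $\rho=1-\alpha\eta$. Assumption \ref{as:g} gives $\alpha\le1$, $\rho\ge1/2$ and $\alpha L_g\le\rho$. The \emph{size} of an instance is
\[
P=2+d+\Omega_g+L_g+\Lambda_g+1/\eta .
\]
For a routing game we add to $P$ the number of links, $\|\Delta\|$, and the largest slope of a link cost at a feasible load.

\section{Main results.}\label{sec:results}
\subsection{Gradient estimation and algorithm.}
For fixed $y$, the lower-level iteration is
\begin{equation}\label{eq:md}
h^{t+1}_{ij}\ \propto\ (h^t_{ij})^{\rho}\exp\big(-\alpha\,\partial_{h_{ij}}g(h^t,y)\big),
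\end{equation}
normalized within each population. Let $\sfR_t(y)=\partial h^t/\partial y$, with $h^0$ held fixed, and let $\sfR_*(y)=\partial h^*/\partial y$. Algorithm 1 of \cite{gl} runs $D$ steps of \eqref{eq:md} at $y^k$ and sets
\begin{equation}\label{eq:alg}
y^{k+1}=\mathrm{Proj}_\calC\big(y^k-\beta\widehat\nabla F(y^k)\big),\qquad
\widehat\nabla F(y^k)=\nabla_yf(h^D,y^k)+\sfR_D^\top\nabla_hf(h^D,y^k).
\end{equation}
The next inner loop starts from $h^D$. We define the \emph{burn-in} of an instance with initial point $h^0$ as the least $D$ such that $\|\sfR_t(y)-\sfR_*(y)\|\le1$ for all $t\ge D$ and all $y\in\calC$.

\subsection{Bounds on the burn-in.}
\begin{theorem}\label{th:upper}
There is an absolute constant $C$ such that the following hold under Assumption \ref{as:g}, for all $y\in\calC$, $h^0\in\widetilde\calH$ and $t\ge0$.
\begin{enumerate}[label=\normalfont(\alph*)]
\item $\|h^t-h^*\|\le P^3e^{-\alpha\eta t/2}$ and $\|\sfR_t-\sfR_*\|\le P^{CL_g/\eta}e^{-\alpha\eta t/2}$.
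\item In a routing game whose link costs are affine in the load, or whose width is at most two, $\|\sfR_t-\sfR_*\|\le P^{C}e^{-\alpha\eta t/2}$.
\item If differentiation begins only at a step $t_0\ge C\ln P/(\alpha\eta)$, so that $h^{t_0}$ is treated as constant, the Jacobian error at $t\ge t_0$ is at most $P^Ce^{-\alpha\eta(t-t_0)/2}$.
\end{enumerate}
\end{theorem}

Our main result shows that the exponent $1/\eta$ in (a) is necessary as soon as both conditions in (b) are dropped.

\begin{theorem}\label{th:lower}
Let $c$ satisfy Assumption \ref{as:c}. There are $C_0,\eta_0>0$, depending only on $c$, with the following property. For every $\eta\le\eta_0$ and every integer $n$ with
\begin{equation}\label{eq:nrange}
\frac{C_0}{\eta}\le n\le\frac{\ln(1/\eta)}{C_0\eta},
\end{equation}
there are a routing game with $\calC=[-1,1]$ and a point $h^0\in\widetilde\calH$ such that:
\begin{enumerate}[label=\normalfont(\alph*)]
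\item The width is three, and every congestible link has a positive multiple of $c$ as its cost. The decision $y$ enters only as a linear toll on one link. The potential satisfies Assumption \ref{as:g} with $L_g=\Lambda_g=C_0$, and $P\le\eta^{-2}$.
\item For every $\alpha\in(0,1/(L_g+\eta)]$ and every integer $D$ with
\begin{equation}\label{eq:Drange}
\frac{C_0n}{\alpha}\le D\le\frac{n}{C_0\alpha\eta},
\end{equation}
we have
\[
\frac12\int_{-1}^1\|\sfR_D(y)-\sfR_*(y)\|\,dy\ \ge\ 2^{n/4}.
\]
\item For these $\alpha$ and $D$ there are $2^{n-2}$ disjoint intervals, on each of which one fixed entry of $\sfR_D$ takes both a value at least $2^{n/4}$ and a value at most $-2^{n/4}$.
\end{enumerate}
\end{theorem}

Taking the largest $n$ and $D$ allowed, and comparing with Theorem \ref{th:upper}, gives the following classification.

\begin{corollary}\label{cor:class}
Fix $c$ as in Assumption \ref{as:c}, except that it may be affine. Fix a sufficiently large constant $L$ and a width bound $W$. Consider routing games of width at most $W$ whose congestible links have positive multiples of $c$ as costs, and which satisfy Assumption \ref{as:g} with $L_g\le L$ and $P\le\eta^{-2}$. As $\eta\to0$, uniformly in $\alpha\le1/(L+1)$, the largest burn-in over these games and over $h^0\in\widetilde\calH$ is
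\[
\Theta\Big(\frac{\ln(1/\eta)}{\alpha\eta^2}\Big)\ \text{ if $c$ is not affine and }W\ge3,
\qquad
\calO\Big(\frac{\ln(1/\eta)}{\alpha\eta}\Big)\ \text{ otherwise.}
\]
\end{corollary}

\subsection{Consequence for the convergence rate.}
Let $\varphi(y)=\sqrt{1+(y+2)^2}$.
\begin{theorem}\label{th:outer}
Let $c,\eta,n$ and $h^0$ be as in Theorem \ref{th:lower}. Replace $y$ by $\sin y$ in the toll, and take $\calC=\Real$. There is an $f$, with gradient bounded by $2$ and $1$-Lipschitz, such that $|F'-\varphi'|\le\eta$ on $\Real$ and the following holds. For all $\alpha$ and $D$ as in Theorem \ref{th:lower}(b) there is $y^0\in[-1,1]$ such that, for every $\beta>0$, algorithm \eqref{eq:alg} started at $(h^0,y^0)$ satisfies
\[
F'(y^k)\ge\tfrac12\qquad\text{for all }0\le k\le2^{n/4-2}.
\]
\end{theorem}
Exact gradient descent with $\beta=1$ reaches $|F'|<1/2$ on this instance in a bounded number of steps. The theorem does not contradict \cite{gl}. It shows that no guarantee $A/K+A'\lambda^D$ on the average squared gradient, with $A$ polynomial in $P$, can have $A'\lambda^D\le1/8$ in the range \eqref{eq:Drange}.

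\section{Example applications.}\label{sec:apps}
\subsection{BPR travel times.}
The function $c(x)=A+Bx^p$, with $A\ge0$ and $B,p>0$, satisfies Assumption \ref{as:c} whenever $p\ne1$. Its positive multiples have the same form. The lower bound therefore holds for the quartic BPR costs used in the network design experiments of \cite{gl}. By Theorem \ref{th:upper}(c), delaying the start of differentiation saves a factor of order $1/\eta$ on these instances. Truncation itself is a known remedy \cite{gilbert,shaban,mko}.

\subsection{Parallel roads and affine travel times.}
Suppose that each route contains at most one congestible link, as when several populations choose among overlapping sets of bridges. Then the width is at most two, and Theorem \ref{th:upper}(b) applies to all smooth nondecreasing costs. It also applies on every network with costs $A_a+B_a\ell_a/(K_a+y_a)$, where $K_a>0$ and $y_a\ge0$ is added capacity.

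\section{Proofs.}\label{sec:proofs}
Section \ref{sec:upper} proves Theorem \ref{th:upper}. Section \ref{sec:machine} describes a small machine that computes a tent map, and Section \ref{sec:game} makes mirror descent run it. Section \ref{sec:final} proves Theorems \ref{th:lower} and \ref{th:outer}.

Three ideas in the construction come from other settings. Counting the oscillations of an iterated tent map is used by Telgarsky \cite{telgarsky} for neural networks. Encoding numbers in the times of events is familiar from spiking neurons \cite{maass}. Our amplifier is modeled on the stepwise charging of capacitors \cite{sk}.

\subsection{Upper bounds.}\label{sec:upper}
\begin{lemma}\label{lem:flows}
Under Assumption \ref{as:g}, $\|h^t-h^*\|\le P^3\rho^{t/2}$ for every $h^0\in\widetilde\calH$.
\end{lemma}

Put $z^0=\ln h^0$ and $z^{t+1}=\rho z^t-\alpha\nabla_hg(h^t,y)$. Then $h^t$ is the blockwise softmax of $z^t$. The derivative of the softmax is the block diagonal matrix $B(h)$ with blocks $\diag(h_i)-h_ih_i^\top$. It satisfies $0\preceq B(h)\preceq I$ and $\|B(h)-B(h')\|\le3\|h-h'\|$. Write $B_t,H_t,G_t$ for $B$, $\nabla_h^2g$, $\nabla_y\nabla_hg$ at $h^t$, and use a star at $h^*$. With $Z_t=\partial z^t/\partial y$,
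\[
\sfR_t=B_tZ_t,\qquad Z_{t+1}=A_tZ_t-\alpha G_t,\qquad A_t=\rho I-\alpha H_tB_t,\qquad Z_0=0 .
\]
Let $\Phi(t,s)=A_{t-1}\cdots A_s$, with $\Phi(s,s)=I$.

\begin{lemma}\label{lem:transition}
For $t\ge s\ge0$ we have $\|\Phi(t,s)\|\le\kappa e^{-3\alpha\eta(t-s)/4}$ with $\kappa=P^{CL_g/\eta}$, where $C$ is absolute. One can take $\kappa=P^C$ in the two cases of Theorem \ref{th:upper}(b), and also whenever $s\ge C\ln P/(\alpha\eta)$.
\end{lemma}
Both lemmas are proved in Appendix \ref{app:upper}.

\begin{proof}[Proof of Theorem \ref{th:upper}]
The bound on the flows is Lemma \ref{lem:flows}. The equilibrium is the softmax of $z^*=-\nabla_hg(h^*,y)/\eta$. The matrix $H_*B_*$ has nonnegative eigenvalues, so the implicit function theorem gives $\sfR_*=B_*Z_*$, where $(\eta I+H_*B_*)Z_*=-G_*$. Multiplying this equation by $B_*^{1/2}$ shows that $\|B_*^{1/2}Z_*\|\le\Lambda_g/\eta$. Hence
\begin{equation}\label{eq:Rstar}
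\|\sfR_*\|\le\Lambda_g/\eta,\qquad \|Z_*\|\le(\Lambda_g+L_g\Lambda_g/\eta)/\eta .
\end{equation}
The error $E_t=Z_t-Z_*$ satisfies $E_{t+1}=A_tE_t+\alpha W_t$, where
\[
W_t=(H_*B_*-H_tB_t)Z_*+G_*-G_t .
\]
Lemma \ref{lem:flows} gives $\|W_t\|\le P^{\calO(1)}e^{-\alpha\eta t/2}$. By Lemma \ref{lem:transition},
\[
\|E_t\|\le\kappa P^{\calO(1)}\Big(e^{-3\alpha\eta t/4}+\alpha\sum_{s<t}e^{-3\alpha\eta(t-1-s)/4}e^{-\alpha\eta s/2}\Big)\le\kappa P^{\calO(1)}e^{-\alpha\eta t/2}.
\]
Since $\sfR_t-\sfR_*=B_tE_t+(B_t-B_*)Z_*$, parts (a) and (b) follow. For (c), repeat the estimate starting from $E_{t_0}=-Z_*$.
\end{proof}

\subsection{A register machine.}\label{sec:machine}
Let $c$ satisfy Assumption \ref{as:c}. On $(0,\infty)$ its derivative is continuous, nonnegative and not constant. We can therefore fix $X,X'>0$ with
\[
c'(X')>0,\qquad r=c'(X)/c'(X')>1 .
\]
The machine has finitely many registers. Register $a$ has a value $e_a\in\Real$ and a \emph{slope} $\gamma_a>0$, and $\Gamma=\diag(\gamma)$. There are three kinds of instructions.
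\begin{enumerate}[label=(I\arabic*)]
\item Given $\lambda\in(0,1]$, $\theta\in\Real$, and a vector $v$ with one, two or three nonzero entries, each $\pm1$, set
\[
e\leftarrow e-\lambda\,\frac{v\cdot e-\theta}{v^\top\Gamma v}\,\Gamma v .
\]
\item Set $e_a\leftarrow\min\{e_a,0\}/2$.
\item Set $\gamma_a\leftarrow\gamma_a/r$.
\end{enumerate}
A register to which (I3) is ever applied is a \emph{shuttle}. A \emph{program} is a finite list of instructions in which (I3) is applied only once to each shuttle, each (I1) involves at most one shuttle, and no (I2) involves a shuttle.

\begin{lemma}\label{lem:program}
There is a program with distinct input and output registers, both of slope $1$ and neither a shuttle, with the following property. If the input register starts at $u$ and all others at $0$, the final value $\Psi(u)$ of the output register satisfies
\begin{equation}\label{eq:tent}
\Psi(0)<-2,\qquad\Psi(-1)>2,\qquad\Psi(1)>2 .
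\end{equation}
\end{lemma}
\begin{proof}See Appendix \ref{app:program}.\end{proof}

\subsection{The routing game.}\label{sec:game}
Each register will be a link. Its value will be the accumulated deviation of the link's cost from a schedule. A population that is about to change routes does so early or late according to these values, and the shift in its departure changes the values in turn.

Concatenate $n$ copies of the program. The output register of each copy is the input register of the next, and all other registers are distinct. In front, put one instruction (I1) on the first input register, with $v$ its coordinate vector, $\lambda=1$ and $\theta=4y$. The number of instructions that involve any one register is bounded independently of $n$.

\paragraph{Links and perturbed instructions.}
A register $a$ with initial slope $\gamma_a$ becomes a link with cost $c_a=\gamma_ac/c'(X)$. Write $\bc(\ell)=(c_a(\ell_a))_a$. The \emph{rest load} of the link is $X$, and it becomes $X'$ when (I3) is applied to $a$. Thus the derivative of $c_a$ at the rest load is always the current slope.

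Replacing $(v,\theta)$ by $(-v,-\theta)$ does not change (I1). If the instruction involves a shuttle, we choose the sign so that
\begin{equation}\label{eq:sign}
\text{$v\cdot\bc(\ell)$ does not decrease when the shuttle's current rest load is replaced by its other one.}
\end{equation}
For (I2) put $v=\one_a$, $\lambda=1$ and $\theta=0$. For an instruction of either kind, let $\ell$ be the current rest loads. For a small demand $\xi>0$ define
\[
\delta=\bc(\ell)-\bc(\ell-\xi v),\qquad V=\frac{v\cdot\delta}{(1-\xi)\lambda},
\]
and for (I2) also $\delta'=c_a(X+\xi)-c_a(X)$. The \emph{perturbed} versions of (I1) and (I2) are
\begin{equation}\label{eq:perturbed}
e\leftarrow e-\frac{v\cdot e-\theta}{V}\,\delta,
\qquad\qquad
e_a\leftarrow\begin{cases}\xi e_a,&e_a\ge0,\\ Ve_a/(V+\delta'),&e_a<0.\end{cases}
\end{equation}
Instruction (I3) leaves $e$ unchanged. As $\xi\to0$ we have $\delta/\xi\to\Gamma v$, so these Lipschitz maps converge locally uniformly to (I1) and (I2).

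Fix $\xi\le\min\{1/2,|X-X'|\}$, independently of $n$, so small that three conditions hold. First, $v\cdot\delta>0$ for every instruction. Second, the output $\Psi_\xi$ of the perturbed program satisfies \eqref{eq:tent}. Third, $2\xi$ times the number of instructions involving any one register is at most $\min\{X,X'\}/2$. Then fix $\mu\in(0,1]$ with
\[
V-v\cdot\delta\ge8\mu\quad\text{for every instruction (I1) or (I2).}
\]
Fix $M$ such that $M-1$ bounds all absolute register values in the perturbed program for inputs $u\in[-1,1]$.

Next we choose a large number $J$, and then take $\eta$ small in terms of $J$, with $\eta J^6\le1$. \emph{Constants in $\calO(\cdot)$ depend only on $c$ and on the choices above, and not on $J,\eta,n,\alpha$ or $y$.}

\paragraph{Populations.}
The $k$th instruction is assigned the time \emph{slot} $[(k-1)J^3,kJ^3]$. The last slot ends at a time $s_{\rm end}=\calO(nJ^3)$. By \eqref{eq:nrange} we may assume $s_{\rm end}+1/\eta+2\le\eta^{-2}$.

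Each switching population $i$ has an old route, a new route, a demand $\xi_i$, a scheduled time $T_i$ and a vector $v_i$. The congestible links on its old route are those with $v_{ia}=1$. Those on its new route have $v_{ia}=-1$. An instruction whose slot has midpoint $T$ contributes the following populations.
\begin{itemize}
\item For (I1): a \emph{worker} with demand $\xi$, vector $v$ and time $T$. In addition, for each $a$ with $v_a\ne0$, a \emph{timer} with demand $\xi$, vector $-v_a\one_a$ and time $T+J^2$. The timers restore the rest loads.
\item For (I2): the same, except that the timer has time $T$.
\item For (I3): one timer with demand $|X-X'|$, vector $\sign(X-X')\one_a$ and time $T$.
\end{itemize}
Each congestible link also carries a population with a single route, whose demand makes the load equal to $X$ when everyone is on the old route. This demand is at least $\min\{X,X'\}/2$. All feasible loads on congestible links therefore lie in a fixed compact subset of $(0,\infty)$.

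To obtain a network, give the congestible links disjoint endpoints and each population its own origin and destination. Complete each route by private links of constant nonnegative cost. The old route of $i$ then costs more than the new one by
\[
V_i(\ell)=b_i+v_i\cdot\bc(\ell),
\]
where we can choose $b_i\in\Real$ freely. For a worker, choose $b_i$ so that $V_i=V$ at the rest loads of its slot. By \eqref{eq:sign}, $V_i\ge V$ at the rest loads of every time. For a timer, let $b_i$ be $J^2$ plus the largest feasible cost of its link, so that always $V_i\ge J^2$.

Finally, put the toll $\varepsilon y$ on a private link of the first worker's new route, where
\[
\varepsilon=\frac{4J\eta}{1-e^{-\eta J^3/2}}=\calO(J^{-2}).
\]
We take $J$ so large that $\varepsilon\le\mu$. Adding $\varepsilon$ to both routes of this worker keeps costs nonnegative. The toll lowers its $b_i$ by $\varepsilon y$.

\paragraph{Dynamics.}
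Let $x_i$ be the share of $i$ on its old route, and write $x_i=\sigma(\xi_iw_i)$. Iteration \eqref{eq:md} reads
\begin{equation}\label{eq:wdisc}
w_i^{t+1}=\rho w_i^t-\alpha V_i(\ell^t).
\end{equation}
Put $\alpha'=\ln(1/\rho)/\eta\in[\alpha,2\alpha]$, and let $\underline s$ be the largest multiple of $\alpha'$ not exceeding $s$. Note that $s-\underline s\le2$. Then $w^t_i=w_i(\alpha't)$ exactly, where
\begin{equation}\label{eq:ode}
\dot w_i=-\eta w_i-V_i(\ell(s))
\end{equation}
and $\ell(s)$ is computed from the shares $x_j(s)=\sigma(\xi_jw_j(\underline s))$.

The scheduled shares are $\bar x_i(s)=1_{\{s<T_i\}}$, and $\bar\ell(s)$ denotes their loads. Let $\bar w_i$ solve \eqref{eq:ode} with $\bar\ell$ in place of $\ell$ and with $\bar w_i(0)=w_i(0)$. We define the initial point $h^0$ by requiring that, at $y=0$,
\begin{equation}\label{eq:init}
\bar w_i(T_i)=\theta J\ \text{ for workers},\qquad \bar w_i(T_i)=0\ \text{ for timers}.
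\end{equation}
It does not depend on $y$ or $\alpha$. Only the first worker's $\bar w_i$ depends on $y$, and the choice of $\varepsilon$ makes \eqref{eq:init} hold for it with $\theta=4y$.

The register values, at scale $J$, are
\[
e(s)=\int_0^s\exp(-\eta(s-s'))\big[\bc(\ell(s'))-\bc(\bar\ell(s'))\big]\,ds' .
\]
They are continuous in $s$ and in $y$. Subtracting the equations for $w_i$ and $\bar w_i$ gives
\begin{equation}\label{eq:read}
w_i(s)=\bar w_i(s)-v_i\cdot e(s).
\end{equation}
Write $m_i(s)=\min\{|s-T_i|,1/\eta\}$. The next two lemmas hold for large $J$ and are proved in Appendix \ref{app:sim}.

\begin{lemma}\label{lem:schedule}
Suppose $s_1\le\eta^{-2}$ and $\|e(s)\|_\infty\le J^2$ on $[0,s_1]$.
\begin{enumerate}[label=\normalfont(\alph*)]
\item If $s\le s_1$ and $|s-T_i|\ge J^3/3$, then $\sign(T_i-s)\,w_i(s)\ge\mu\,m_i(s)$.
\item The integral of $|x_i-\bar x_i|$ is $\calO(1)$ over $[0,s_1]$ for a timer, and over $[0,s_1]$ minus its own slot for a worker.
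\item If $(s,s')\subset[0,s_1]$ meets no slot of a worker that uses link $a$, then
\[
e_a(s')=\exp(-\eta(s'-s))\,e_a(s)+\calO(1).
\]
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:slot}
Let a slot start at $s_0$. Suppose $\|e\|_\infty\le J^2$ on $[0,s_0]$ and $\|e(s_0)\|_\infty\le MJ$. Then $\|e\|_\infty<J^2$ throughout the slot. Moreover $e(s_0+J^3)/J$ is within $\calO(1/J)$, in the maximum norm, of the result of applying the slot's perturbed instruction to $e(s_0)/J$.
\end{lemma}

Let $Ju_0(y)$ be the value of the first input register at the end of the first slot. Let $Ju_j(y)$ be the value of the output register of copy $j$ at the end of that copy. A closed interval of tolls is a \emph{$j$-interval} if $|u_0|,\dots,|u_j|\le1$ on it and $u_j$ takes the values $-1$ and $1$ at its two endpoints, in either order.

\begin{lemma}\label{lem:horseshoe}
For large $J$ there is a $0$-interval contained in $[-3/4,3/4]$. For $1\le j\le n$, each $(j-1)$-interval contains two disjoint $j$-intervals whose endpoint values are in opposite orders. For $y$ in an $n$-interval, $\|e\|_\infty\le J^2$ on $[0,\eta^{-2}]$.
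\end{lemma}
\begin{proof}
Lemma \ref{lem:slot} gives $u_0(y)=4(1-\xi)y+\calO(1/J)$. The first claim follows by continuity, since $4(1-\xi)\ge2$.

Suppose $|u_0(y)|,\dots,|u_{j-1}(y)|\le1$. We check, by induction over slots, that the hypotheses of Lemma \ref{lem:slot} hold through the end of copy $j$. By Lemma \ref{lem:schedule}(c), a register that has not yet been used is $\calO(1)$. A register that is no longer used exceeds its last absolute value by at most $\calO(1)$. So when a copy $j'\le j$ starts, its registers divided by $J$ are within $\calO(1/J)$ of $(u_{j'-1},0,\dots,0)$. A copy has a bounded number of Lipschitz instructions. By Lemma \ref{lem:slot}, at each slot boundary its scaled registers are within $\calO(1/J)$ of those of the perturbed program on input $u_{j'-1}$. These errors do not accumulate between copies, because $u_{j'-1}$ is the actual input. Hence at every slot boundary $\|e\|_\infty\le(M-1)J+\calO(1)\le MJ$, which closes the induction. We obtain
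\[
u_j=\Psi_\xi(u_{j-1})+\calO(1/J).
\]

By \eqref{eq:tent}, $u_j>1$ at both endpoints of a $(j-1)$-interval, and $u_j<-1$ at an interior zero of $u_{j-1}$. Continuity gives a $j$-interval on each side of this zero, with opposite orders. The last claim follows from $\|e(s_{\rm end})\|_\infty\le MJ$ and Lemma \ref{lem:schedule}(c), which prevents $\|e\|_\infty$ from reaching $J^2$ on $[s_{\rm end},\eta^{-2}]$.
\end{proof}

\subsection{Proof of Theorems \ref{th:lower} and \ref{th:outer}.}\label{sec:final}
\begin{proof}[Proof of Theorem \ref{th:lower}]
Let $i_0$ be a timer on the last output link, and let $t_1$ be the first step with $\alpha't_1\ge s_{\rm end}+1/\eta$. Consider an $n$-interval with endpoints $y_\pm$, labeled so that $u_n(y_\pm)=\pm1$. Put $\zeta^t=w^t(y_+)-w^t(y_-)$. By \eqref{eq:read} and Lemma \ref{lem:schedule}(c), up to a sign that depends only on $v_{i_0}$,
\[
\zeta^{t_1}_{i_0}=2J\exp\big(-\eta(\alpha't_1-s_{\rm end})\big)+\calO(1).
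\]
The exponent is at least $-2$. We now fix $J$ so large that all the lemmas hold and $|\zeta^{t_1}_{i_0}|\ge1$, with the same sign for all $n$-intervals. From here on, $C$ denotes constants that may depend on $J$, and hence only on $c$. We choose $C_0$ large compared with them, and then $\eta_0$ small.

\emph{Part (a) and the initial point.} The width is three by construction. Each congestible link carries a bounded number of populations, and each route has at most three such links. So the congestible columns of $\Delta$ form a matrix of bounded norm, and $L_g$ and $\Lambda_g$ can be taken to be constants. There are at most $Cn$ links and routes, and we can take $\Omega_g\le C\sqrt n$. Hence $P\le\eta^{-2}$.

Every copy has a timer whose old route costs at least $1$. Every valid $\Omega_g$ therefore satisfies $\Omega_g\ge\xi\sqrt n\ge\xi\eta^{-1/2}$. By Lemma \ref{lem:schedule}(a), \eqref{eq:init} and \eqref{eq:nrange},
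\begin{equation}\label{eq:w0}
0<\xi_iw_i(0)\le C\exp(\eta s_{\rm end})/\eta\le C\eta^{-5/4}\le2\Omega_g/\eta .
\end{equation}
Since $\sigma(-z)\ge\exp(-z)/2$ for $z\ge0$, this gives $h^0\in\widetilde\calH$.

\emph{An invariant box.} Let $C_1$ be an upper bound on all $V_i$, and put
\[
\calW=\{w:\ -C_1/\eta\le w_i\le-\mu/\eta\ \text{ for all }i\}.
\]
For $y$ in an $n$-interval we have $w^{t_1}\in\calW$. The upper bound is Lemma \ref{lem:schedule}(a), and the lower bound follows from \eqref{eq:wdisc} and $w^0>0$. On $\calW$ all shares $x_i$ are at most $\exp(-\xi\mu/\eta)$. The loads are thus exponentially close to the final rest loads, and $V_i\ge\mu$ for every $y\in[-1,1]$. So \eqref{eq:wdisc} maps $\calW$ into itself for every such $y$. On $\calW$ the map $w\mapsto(V_i)_i$ is Lipschitz in the maximum norm, with constant $\omega\le C\exp(-\xi\mu/\eta)$.

\emph{The oscillations persist.} By Lemma \ref{lem:horseshoe} there are $2^{n-1}$ disjoint $(n-1)$-intervals. At least $2^{n-2}$ of them have length at most $2^{3-n}$; call these short. Take an $n$-interval inside a short interval, and let $D$ satisfy \eqref{eq:Drange}. Then $D\ge t_1$, $\alpha D\le\eta^{-3}$, and
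\[
\rho^D\ge\exp(-2n/C_0)\ge2^{-n/2}\ge|y_+-y_-| .
\]
For $t_1\le t<D$ we have $\|\zeta^{t+1}\|_\infty\le(\rho+\alpha\omega)\|\zeta^t\|_\infty+\alpha\varepsilon|y_+-y_-|$. Also $\|\zeta^{t_1}\|_\infty\le C_1/\eta$, and $\alpha D\omega$ is exponentially small in $1/\eta$. Hence $\|\zeta^t\|_\infty\le C\rho^{t-t_1}/\eta$ for $t_1\le t\le D$. Population $i_0$ pays no toll, so
\[
\big|\zeta^D_{i_0}-\rho^{D-t_1}\zeta^{t_1}_{i_0}\big|
\le\alpha\omega\sum_{t=t_1}^{D-1}\rho^{D-1-t}\|\zeta^t\|_\infty
\le C\omega\eta^{-4}\rho^{D-t_1}\le\tfrac12\rho^{D-t_1}.
\]
Thus $|\zeta^D_{i_0}|\ge\rho^D/2$, and the sign is unchanged. On $\calW$ we have $dx_{i_0}/dw_{i_0}\ge\exp(-C/\eta)$. Since $n\ge C_0/\eta$,
\[
|x^D_{i_0}(y_+)-x^D_{i_0}(y_-)|\ge\tfrac12\exp(-C/\eta)\,2^{-n/2}\ge2^{3-3n/4}.
\]

Each short interval contains two $n$-intervals of opposite orders. So $x^D_{i_0}$ rises by at least $2^{3-3n/4}$ across one and falls by at least this amount across the other. The mean value theorem gives (c). Summing over these intervals gives
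\[
\int_{-1}^1\|\sfR_D\|\,dy\ge2^{n-1}\,2^{3-3n/4}=4\cdot2^{n/4}.
\]
By \eqref{eq:Rstar}, $\|\sfR_*\|\le C_0/\eta\le2^{n/4}$, and (b) follows.
\end{proof}

\begin{remark}
The point $h^0$ becomes the exact regularized equilibrium when each $b_i$ is lowered by $\eta w_i(0)+V_i(\ell(0))$. It is therefore the warm start left by a previous toll vector. For $n=\lceil C_0/\eta\rceil$, the first upper bound in \eqref{eq:w0} shows that each of these tolls is bounded by a constant.
\end{remark}

\begin{proof}[Proof of Theorem \ref{th:outer}]
Take $f(h,y)=x_{i_0}+\varphi(y)$. By Brouwer's theorem the invariant box $\calW$ contains a fixed point of \eqref{eq:wdisc}, which is the equilibrium. Differentiating the fixed point equation gives $\|\partial w^*/\partial y\|_\infty\le\varepsilon/(\eta-\omega)$. By induction, the same bound holds for $\partial w^t/\partial y$ in any inner loop that starts in $\calW$. On $\calW$ we have $dx_{i_0}/dw_{i_0}\le C\exp(-\xi\mu/\eta)$. Hence $|F'-\varphi'|\le\eta$, and $|\widehat\nabla F|\le2$ for every inner loop that starts in $\calW$.

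The preceding proof gives a point of an $n$-interval at which the derivative of $x^D_{i_0}$ with respect to the toll parameter is at most $-2^{n/4}$. Let $y^0$ be its arcsine. Since the point lies in $[-3/4,3/4]$, we have $|y^0|\le1$ and $\cos y^0\ge1/2$. The first update therefore gives
\[
y^1\ge y^0+\beta(2^{n/4-1}-1).
\]
The first inner loop ends in $\calW$, so all later ones stay there, and each later update moves $y$ by at most $2\beta$. Thus $y^k\ge y^0\ge-1$ for $k\le2^{n/4-2}$. At these points $F'\ge1/\sqrt2-\eta\ge1/2$.
\end{proof}

\appendix
\section*{Appendices.}

\section{Proof of Lemmas \ref{lem:flows} and \ref{lem:transition}.}\label{app:upper}
\begin{proof}[Proof of Lemma \ref{lem:flows}]
This is the relative smoothness argument of Lu et al.\ \cite{lfn}. Let $g^\eta$ be the lower-level objective in \eqref{eq:problem}, and let $\KL$ be the sum of the blockwise Kullback--Leibler divergences. Convexity and Pinsker's inequality give
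\[
\eta\KL(h',h)\le g^\eta(h')-g^\eta(h)-\langle\nabla g^\eta(h),h'-h\rangle\le(L_g+\eta)\KL(h',h).
\]
The step \eqref{eq:md} satisfies the three-point identity
\[
\alpha\langle\nabla g^\eta(h^t),h^{t+1}-h^*\rangle=\KL(h^*,h^t)-\KL(h^*,h^{t+1})-\KL(h^{t+1},h^t).
\]
Take $h=h^t$, and use the upper inequality at $h'=h^{t+1}$ and the lower one at $h'=h^*$. Since $\alpha(L_g+\eta)\le1$,
\[
0\le\alpha\big(g^\eta(h^{t+1})-g^\eta(h^*)\big)\le\rho\KL(h^*,h^t)-\KL(h^*,h^{t+1}).
\]
Hence $\|h^t-h^*\|^2\le2\rho^t\KL(h^*,h^0)\le2\rho^tN\ln(1/\nu)\le P^6\rho^t$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:transition}]
\emph{A norm valid on the whole simplex.} Put $\delta_0=\eta^2/(128L_g)$, $Q=H_*+\delta_0I$ and $\|A\|_Q=\|Q^{-1/2}AQ^{1/2}\|$. This norm and the spectral norm differ by a factor of at most $\sqrt{2L_g/\delta_0}=16L_g/\eta$. For any $0\preceq B\preceq I$,
\[
Q^{-1/2}(\rho I-\alpha H_*B)Q^{1/2}=\big(\rho I-\alpha Q^{1/2}BQ^{1/2}\big)+\alpha\delta_0Q^{-1/2}BQ^{1/2}.
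\]
The first term is symmetric, with eigenvalues in $[\rho-2\alpha L_g,\rho]\subset[-\rho,\rho]$. The second has norm at most $\alpha\sqrt{2L_g\delta_0}=\alpha\eta/8$. Therefore
\begin{equation}\label{eq:Qnorm}
\|A_t\|_Q\le1-\tfrac78\alpha\eta+\frac{16L_g}{\eta}\,\alpha\|H_t-H_*\| .
\end{equation}
For affine costs $H_t=H_*$, and we can take $\kappa=16L_g/\eta$.

In general, Lemma \ref{lem:flows} makes the right side of \eqref{eq:Qnorm} at most $1-3\alpha\eta/4$ for $t\ge t_*=\lceil C\ln P/(\alpha\eta)\rceil$. This proves the claim for large $s$. For $t<t_*$ we use $\|A_t\|\le\rho+\alpha L_g\le e^{-\alpha\eta+\alpha L_g}$. So the claim holds for all $s$ with
\[
\kappa=(16L_g/\eta)\,e^{\alpha L_gt_*}\le P^{\calO(L_g/\eta)}.
\]

\emph{Width at most two.} We use a contraction in a non-Euclidean norm, an approach applied to logit dynamics in \cite{cct}. Keep only the congestible columns of $\Delta$, and write $H_t=\Delta\Gamma_t\Delta^\top$, where $\Gamma_t$ is the diagonal matrix of slopes. Then
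\[
A_t\Delta=\Delta(\rho I-\alpha\Gamma_t\Sigma_t),\qquad
\Sigma_t=\Delta^\top B_t\Delta=\sum_i\xi_i^2\sum_{j<j'}h^t_{ij}h^t_{ij'}\,v_{ijj'}v_{ijj'}^\top .
\]
Here $v_{ijj'}$ is the difference of the incidence vectors of routes $j$ and $j'$. It has at most two nonzero entries, each $\pm1$. So $\Sigma_t$ is diagonally dominant. Also
\[
\alpha(\Gamma_t\Sigma_t)_{aa}\le\alpha(\Gamma_t)_{aa}\|\Delta\one_a\|^2\le\alpha\|H_t\|\le\rho .
\]
Every absolute row sum of $\rho I-\alpha\Gamma_t\Sigma_t$ is therefore at most $\rho$. It follows that $\|\Phi(t,s)\Delta\|\le P^2\rho^{t-s}$. Telescoping gives
\[
\Phi(t,s)=\rho^{t-s}I-\alpha\sum_{k=s}^{t-1}\rho^{k-s}\,\Phi(t,k+1)\Delta\,\Gamma_k\Delta^\top B_k .
\]
Hence $\|\Phi(t,s)\|\le\rho^{t-s}\big(1+2\alpha(t-s)P^4\big)\le P^{\calO(1)}e^{-3\alpha\eta(t-s)/4}$.
\end{proof}

\section{Proof of Lemma \ref{lem:program}.}\label{app:program}
We use registers $\mathrm{in}$, $\mathrm{aux}$, $1',1,2,\dots,p$, all of slope $1$, and several shuttles. The output is register $1$. Unless stated otherwise, $\lambda=1$ and $\theta=0$.

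\emph{Folding.} Apply the following four instructions.
\begin{enumerate}
\item (I1) with $v=\one_{\rm in}-\one_{\rm aux}$. Both registers become $u/2$.
\item (I2) on $\mathrm{aux}$, which becomes $\min\{u,0\}/4$.
\item (I1) with $v=\one_{\rm in}$ and $\lambda=3/4$. Now $e_{\rm in}=u/8$, so $e_{\rm in}-e_{\rm aux}=|u|/8$.
\item (I1) with $v=\one_{\rm in}-\one_{\rm aux}-\one_1$ and $\theta=1/16$. Now $e_1=(|u|-\frac12)/24$.
\end{enumerate}

\emph{Amplification.} With $\lambda=1$ and $\theta=0$, instruction (I1) is the orthogonal projection onto $\{v\cdot e=0\}$ for the inner product $\sum_ae_ae'_a/\gamma_a$. Halperin's theorem \cite{halperin} states that the powers of a finite product of orthogonal projections converge pointwise to the projection onto the intersection of their ranges. For the moment we allow these limits as instructions.

Let $q=(1,1,2,\dots,p)$, indexed by $1',1,\dots,p$. Take a new shuttle $o$ with initial slope $p^2/\|q\|^2$, and work in the space of these $p+2$ registers. For $0\le k\le p$ consider the equations
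\[
e_{1'}=e_1,\qquad e_{j+1}=e_j+e_{1'}\quad(1\le j<p),\qquad e_o=e_k,
\]
where the last one means $e_o=0$ if $k=0$. Each has the form allowed in (I1) and involves at most one shuttle. Together they define the line spanned by $q^k=(q,k)$. We have
\[
\langle q^k,q^l\rangle=\|q\|^2(1+kl/p^2)\ \text{ before (I3)},\qquad
\langle q^k,q^l\rangle=\|q\|^2(1+rkl/p^2)\ \text{ after it}.
\]
A \emph{round} projects onto the lines $k=0,1,\dots,p$, applies (I3) to $o$, and then projects onto the lines $k=p-1,\dots,0$. It maps $q^0$ to $\Pi_pq^0$, where
\[
\Pi_p=\prod_{k=0}^{p-1}\frac{1+k(k+1)/p^2}{1+(k+1)^2/p^2}\ \prod_{k=0}^{p-1}\frac{1+rk(k+1)/p^2}{1+rk^2/p^2}.
\]
Taking logarithms gives Riemann sums, and as $p\to\infty$,
\[
\ln\Pi_p\to-\int_0^1\frac{x\,dx}{1+x^2}+\int_0^1\frac{rx\,dx}{1+rx^2}=\frac12\ln\frac{1+r}2>0 .
\]
This is where the cost must be non-affine. Fix $p$ with $\Pi_p>1$.

After the folding, perform $m$ rounds, each with a new shuttle. The very first projection produces $(|u|-\frac12)q^0/(24\|q\|^2)$. The output is therefore
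\[
\frac{\Pi_p^m}{24\|q\|^2}\Big(|u|-\frac12\Big).
\]
Choose $m$ so that the coefficient exceeds $4$. Then \eqref{eq:tent} holds. These are three strict inequalities, and only finitely many limits of linear maps were used. They remain true when each limit is replaced by sufficiently many repetitions. \qed

\section{Proof of Lemmas \ref{lem:schedule} and \ref{lem:slot}.}\label{app:sim}
\begin{proof}[Proof of Lemma \ref{lem:schedule}]
Write $\bar V_i(s)=V_i(\bar\ell(s))$. Solving the equation for $\bar w_i$ gives
\begin{align*}
-\bar w_i(s)&=-\exp(-\eta(s-T_i))\,\bar w_i(T_i)+\int_{T_i}^s\exp(-\eta(s-s'))\bar V_i(s')\,ds'&&(s>T_i),\\
\bar w_i(s)&=\exp(\eta(T_i-s))\Big[\bar w_i(T_i)+\int_s^{T_i}\exp(-\eta(T_i-s'))\bar V_i(s')\,ds'\Big]&&(s<T_i).
\end{align*}
In both integrals the exponential weight is at most $1$ and has integral at least $m_i(s)/2$.

For a timer, $\bar V_i\ge J^2$, $\bar w_i(T_i)=0$ and $|v_i\cdot e|\le J^2$. By \eqref{eq:read},
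\[
\sign(T_i-s)\,w_i(s)\ge J^2\big(m_i(s)/2-1\big)\ge m_i(s)\qquad\text{whenever }m_i(s)\ge4 .
\]

For a worker, the scheduled loads on its links are rest loads, except during $\calO(1)$ intervals of length $J^2$. At rest loads $\bar V_i\ge V-\varepsilon\ge7\mu$, by \eqref{eq:sign}. At other times $|\bar V_i|=\calO(1)$. Also $\bar w_i(T_i)=\calO(J)$. So the first expression above, and the bracket in the second, are at least $7\mu m_i(s)/2-\calO(J^2)$. When $|s-T_i|\ge J^3/3$, this is at least $\mu m_i(s)+3J^2$. Since $|v_i\cdot e|\le3J^2$, part (a) follows.

Apply these bounds at $\underline s$, which is within $2$ of $s$, and recall that $\xi_i\ge\xi$. We obtain
\[
|x_i(s)-\bar x_i(s)|\le\exp\big(-\xi\mu(m_i(s)-2)\big)
\]
for a timer when $|s-T_i|\ge6$, and for a worker outside its slot. The right side has integral at most $\calO(1)+\eta^{-2}\exp(-\xi\mu(1/\eta-2))=\calO(1)$ over $[0,\eta^{-2}]$. This proves (b). Part (c) follows from (b) and the definition of $e$, because link $a$ carries $\calO(1)$ populations and $c_a$ is Lipschitz on the feasible loads.
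\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:slot}]
Let $s_1$ be the first time in the slot at which $\|e\|_\infty=J^2$, or the end of the slot if there is none. We work on $[s_0,s_1]$. We have $\dot e=-\eta e+\bc(\ell)-\bc(\bar\ell)$, and the first term contributes at most $\eta J^5\le1$ to each coordinate. By Lemma \ref{lem:schedule}(b), we may replace every population other than the slot's worker by its schedule. This changes the integral of each link cost by $\calO(1)$. For (I3) there is no worker, so $e(s)=e(s_0)+\calO(1)$ and we are done.

Otherwise let $w,x,v,T$ belong to the worker. For the first worker, read $V-\varepsilon y$ for $V$ below. This changes the final value of $e$ by only $\calO(\varepsilon J)=\calO(1)$. Let $\ell[s,x]$ be the loads when the worker has share $x$ and everyone else is on schedule. Let $U(s,x)$ be the worker's $V_i$ at these loads. If $\ell^{\circ}$ denotes the rest loads, then
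\[
\ell[s,x]=\ell^\circ-\xi(1-x)v\ \text{ before the slot's timers switch},\qquad \ell[s,x]=\ell^\circ+\xi xv\ \text{ afterwards}.
\]
Since the costs are nondecreasing, $7\mu\le U\le\calO(1)$. Also $U$ is Lipschitz in $x$, and $U(s,1)=V$ before the timers switch.

On $[s_0,s_1]$ we have $w=\calO(J^3)$, and $\bar w=\calO(J^3)$ on the whole slot. The terms $\eta w$ and $\eta\bar w$ therefore integrate to $\calO(\eta J^6)=\calO(1)$. Using \eqref{eq:init} and \eqref{eq:read}, we get, uniformly for $s\in[s_0,s_1]$,
\begin{equation}\label{eq:worker}
w(s)=\theta J-v\cdot e(s_0)+V(T-s_0)-\int_{s_0}^sU(s',x(s'))\,ds'+\calO(1).
\end{equation}
Define $\tau$ by
\[
\int_T^\tau U(s,1)\,ds=\theta J-v\cdot e(s_0).
\]
Then $|\tau-T|=\calO(J)$, which is less than $J^2$. We claim that the worker effectively switches at $\tau$:
\begin{equation}\label{eq:sharp}
\int_{s_0}^{s_1}\big|x(s)-1_{\{s<\tau\}}\big|\,ds=\calO(1).
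\end{equation}

Note that $w(s_0)>0$. Let $\tau'$ be the first zero of $w$ in $[s_0,s_1]$, or $s_1$ if there is none. By \eqref{eq:worker}, $w(s)\ge\mu(\tau'-s)-\calO(1)$ before $\tau'$, and $w(s)\le-\mu(s-\tau')+\calO(1)$ after it. Since $x(s)=\sigma(\xi w(\underline s))$, estimate \eqref{eq:sharp} holds with $\tau'$ in place of $\tau$. Substituting this into \eqref{eq:worker} yields
\[
w(\tau')=\int_{\tau'}^{\tau}U(s,1)\,ds+\calO(1).
\]
If $w(\tau')=0$, then $|\tau-\tau'|=\calO(1)$. Otherwise $\tau'=s_1$ and $w(\tau')>0$, so $s_1\le\tau+\calO(1)$. In both cases \eqref{eq:sharp} follows.

Consequently, on $[s_0,s_1]$,
\[
e(s)=e(s_0)+\int_{s_0}^s\Big(\bc\big(\ell[s',1_{\{s'<\tau\}}]\big)-\bc\big(\ell[s',1_{\{s'<T\}}]\big)\Big)\,ds'+\calO(1).
\]
The integrand vanishes except between $T$ and $\tau$. Hence $\|e(s)\|_\infty=\calO(J)<J^2$, and $s_1$ is the end of the slot. It remains to evaluate the integral over the whole slot.
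\begin{itemize}
\item For (I1), $\tau-T=(\theta J-v\cdot e(s_0))/V$, and the integral is $(\tau-T)\delta$.
\item For (I2) with $e_a(s_0)\ge0$, we have $\tau-T=-e_a(s_0)/V$. The integral in coordinate $a$ is $(\tau-T)\delta_a=-(1-\xi)e_a(s_0)$.
\item For (I2) with $e_a(s_0)<0$, the timer arrives first, and the load between $T$ and $\tau$ is $X+\xi$. So $\tau-T=-e_a(s_0)/(V+\delta')$, and the integral in coordinate $a$ is $(\tau-T)\delta'$.
\end{itemize}
After division by $J$, these are the maps \eqref{eq:perturbed}.
\end{proof}

\end{document}
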